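\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sexp}{\sigma_{\mathrm{exp}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Arbitrarily Small Exploration Can Destabilize Linear Critics at the Corners of a Hypercube}
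\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the accuracy guarantee for exploratory reflected dynamics proved by Bo, Huang and Lu cannot be extended to a stability guarantee for the critic trained on those dynamics. We consider the expected one-step updates of a linear critic, with a frozen policy and i.i.d.\ action perturbations, as the time step tends to zero. Suppose that, at one corner of the hypercube, the exploratory noise is positively correlated in the two inward directions, and that exploration changes its covariance in these directions other than by a scalar factor. Then one feature satisfying the hard Neumann constraint makes the updates diverge, however small the exploration is. For driftless models with constant covariance and stationary data, we determine exactly when the worst-case growth rate over all features is infinite. For such models on the square with nonzero correlation $\rho$, a small covariance mismatch $\delta$ and cosine polynomials of large degree $N$, this rate is of exact order $N^{\alpha}\delta^2+N^2\delta^{4/\alpha}$, where $\alpha=2-\pi/\arccos(-|\rho|)$. When the stationary data are uniform, spans of cosine products are always stable, and tensor-product Neumann features are all stable exactly when the largest eigenvalue of the target correlation matrix is at most two.
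\end{abstract}

\section{Introduction}\label{sec:intro}

Temporal-difference (TD) learning is the usual way to train a critic in reinforcement learning (RL). With linear function approximation, it is stable when the states are sampled under the policy being evaluated (\citealp{TV97}), and it can diverge when they are not (\citealp{Baird95}). The standard stability condition is the positivity of a quadratic form built from the sampling law and the target dynamics (see also \citealp{Kolter11}). Deterministic policy gradient methods (\citealp{Silver14}) perturb the policy in order to explore, so their critics are trained off-policy. On a finite irreducible discounted chain, a small perturbation is harmless for all features at once, because the form is strictly positive and varies continuously with the sampling law.

Continuous-time RL replaces the Bellman equation by martingale conditions (\citealp{JZ22,JZ23}), and \cite{CGZ25} used these conditions to design a deterministic actor-critic method. For diffusions, ellipticity is a further source of stability. \cite{MZ24} used it to control the approximation error in policy evaluation uniformly in the time step. \cite{Mou26} proved positive definiteness properties of off-policy Bellman operators on $\R^n$, when the action enters only the drift, and deduced guarantees for general function classes.

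\cite{BHL26} brought the deterministic method to diffusions reflected in a hypercube, and allowed the action to enter the diffusion coefficient. Their algorithm, CT-DDPG-R, imposes the Neumann condition on the critic by a penalty or by the cosine inputs of \cite{Straub25}. Their Theorem 4.2 shows that exploratory trajectories identify the value and advantage-rate functions. Their Theorem 5.1 and Corollary 5.2 show that the exploratory trajectories and returns approach those of the target policy as the time step and the exploration scale vanish. The natural next step would be a theorem saying that small exploration keeps a boundary-aware critic stable, whatever its features.

The present paper proves that no such theorem holds, and finds how much exploration can be tolerated. The obstruction comes from the corners. With correlated noise, the sampled states have a singular density there, and its shape depends on the noise covariance. A small change of covariance therefore gives a mismatch that is unbounded at small scales. Throughout, the policy is frozen, the critic is linear in its parameters, the residual has one step, and the action perturbations are i.i.d. We study expected updates, fixing the features before the time step is made small. Our contributions are the following.
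\begin{itemize}
\item[(i)] We prove divergence for uniformly elliptic Lipschitz models in every dimension $n\ge2$ and for every initial law, under a condition at a single corner point (Theorem \ref{thm:corner}). One hard-constrained feature is enough, and it can be added to any nondegenerate stable critic. Target networks and smaller learning rates do not help.
\item[(ii)] For driftless models with constant covariance and stationary data, the worst-case growth rate is zero or infinite, and we determine which (Theorem \ref{thm:dichotomy}). On the square with correlated noise, we prove matching upper and lower bounds for cosine polynomials of degree $N$ (Theorem \ref{thm:rate}). In a two-reservoir example with correlation $1/2$, all such critics are stable up to a degree of exact order $\sexp^{-8}$, where $\sexp$ is the exploration scale (Corollary \ref{cor:reservoir}).
\item[(iii)] When the stationary data are uniform, we show which structure avoids the instability (Theorem \ref{thm:structure}). The Neumann condition alone does not. A tensor-product structure does so exactly up to a correlation threshold, and a span of cosine products always does.
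\end{itemize}

These results contradict neither the theorems nor the experiments of \cite{BHL26}, whose experiments have action-independent noise. They show that positivity results of the kind in \cite{Mou26} do not extend to controlled noise on a hypercube. The exponent $\alpha$ and its harmonic function are due to \cite{VW85}, and the conformal description of planar stationary densities to \cite{HLS85}. \cite{CS22} found a related loss of coercivity for Galerkin methods on polyhedra, in the setting of boundary integral equations. We are not aware of earlier results on the stability of TD learning at corners.

Section \ref{sec:model} describes the model and the critic, and Section \ref{sec:mean} reduces stability to the sign of a quadratic form. Section \ref{sec:corner} proves the general divergence theorem. Section \ref{sec:constant} contains the sharp results for constant noise. Section \ref{sec:application} applies them to reservoir control.

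\section{Problem Formulation}\label{sec:model}

In this section, we specify the dynamics, the exploration and the critic update. After rescaling the coordinates, the state space is $Q=[0,1]^n$. Fix a horizon $T>0$, a discount rate $\beta>0$ and a compact convex action set $A$. The state follows
\begin{align*}
\dd X_t=b(t,X_t,a_t)\dd t+\sigma(t,X_t,a_t)\dd W_t+\dd K_t^--\dd K_t^+,
\end{align*}
where $K^{-,i}$ and $K^{+,i}$ increase only when $X^i=0$ and $X^i=1$, respectively. We write $\Sigma=\sigma\sigma^\top$ and $S:S'=\mathrm{Tr}(SS')$ for symmetric matrices. The following three assumptions are in force throughout.

\begin{assumption}[Coefficients and Policy]\label{ass:coef}
The functions $b$ and $\sigma$ are continuous, and Lipschitz in $(x,a)$ uniformly in $t$. The matrix $\Sigma$ is uniformly positive definite. The target policy $\mu:[0,T]\times Q\to A$ is Lipschitz.
\end{assumption}

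\begin{assumption}[Exploration]\label{ass:explore}
On the grid $t_k=kh$, the action $a_k=\mu(t_k,X_{t_k})+\xi_k$ is held on $[t_k,t_{k+1})$. The $\xi_k$ are independent of $(X_0,W)$ and are i.i.d.\ copies of a variable $\xi$ whose law does not depend on $h$. For all $(t,x)$, $\mu(t,x)+\xi\in A$ a.s.
\end{assumption}

\begin{assumption}[Action Features]\label{ass:action}
There are continuous functions $e_1,\dots,e_J$, vanishing at $0$, such that the random variables $1,e_1(\xi),\dots,e_J(\xi)$ are linearly independent. For each $(t,x)$, all entries of $b(t,x,\mu+\xi)-b(t,x,\mu)$ and $\Sigma(t,x,\mu+\xi)-\Sigma(t,x,\mu)$ are linear combinations of the $e_j(\xi)$.
\end{assumption}

\begin{remark}
Assumption \ref{ass:explore} covers the projected Gaussian exploration of \cite{BHL26} for a constant policy. It also covers small bounded perturbations of any policy that stays away from $\partial A$. Assumption \ref{ass:action} lets the critic represent the effect of the action exactly. It holds with the monomials of degrees one and two if $b$ and $\sigma$ are affine in $a$ and the law of $\xi$ has an absolutely continuous part.
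\end{remark}

A function is called \emph{Neumann} if its derivative in $x_i$ vanishes on $\{x_i\in\{0,1\}\}$ for each $i$. A \emph{feature} is a Neumann function $\varphi\in C^2([0,T]\times Q)$ with $\varphi(T,\cdot)=0$. Let $\cF$ be a finite-dimensional space of features with basis $(\varphi_l)$. Let $(u_l)$ be a basis of any finite-dimensional space $\mathcal U\supset\cF$ of continuous functions. The critic is
\begin{align*}
V_\theta=V_0+\sum_l\theta_l\varphi_l,\qquad q_\psi(t,x,a)=\sum_{l,j}\psi_{lj}\,u_l(t,x)\,e_j(a-\mu(t,x)),
\end{align*}
where $V_0$ is a fixed continuous function that carries the terminal condition. Thus $q_\psi(t,x,\mu(t,x))=0$. The terminal and Neumann penalties of CT-DDPG-R do not depend on $\theta$, so its hard, soft and unconstrained variants coincide on this class. With a bounded running reward $r$ and a target parameter $\bar\theta$, the one-step residual is
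\begin{align*}
\Delta_k=V_\theta(t_k,X_{t_k})-h\,(r-q_\psi)(t_k,X_{t_k},a_k)-e^{-\beta h}V_{\bar\theta}(t_{k+1},X_{t_{k+1}}).
\end{align*}
The loss is $\E\Delta_k^2$, with $k$ uniform on the grid. One round consists of $f_{\mathrm{critic}}\ge1$ gradient steps in $(\theta,\psi)$, followed by $\bar\theta\leftarrow\bar\theta+\tau(\theta-\bar\theta)$ with $\tau\in(0,1]$. We call the learning rates \emph{admissible} if these gradient steps converge when $\bar\theta$ is frozen. A round is an affine map of $(\theta,\psi,\bar\theta)$, and we denote its linear part by $M$. The expected iterates of the stochastic algorithm with fresh independent minibatches follow the same map.

We call $\cF$ \emph{divergent} if, for all small $h$, the matrix $M$ has a real eigenvalue larger than one for every $\tau$, every $f_{\mathrm{critic}}$ and all admissible learning rates. The iterates then grow geometrically from every starting point outside a proper affine subspace. We call $\cF$ \emph{convergent} if, for all small $h$, every $\tau$ and all admissible learning rates, $M$ has spectral radius less than one once $f_{\mathrm{critic}}$ is large enough. How small $h$ must be may depend on $\cF$ and $\mathcal U$.

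The matrix $M$ does not depend on $r$ or $V_0$. In particular, divergence is not caused by misspecification: it also occurs for zero rewards and $V_0=0$, when the exact critic is the fixed point.

\section{Mean Dynamics of the Critic}\label{sec:mean}

In this section, we identify the form that decides stability. Put $b^\mu(t,x)=b(t,x,\mu(t,x))$ and $\bar b(t,x)=\E\,b(t,x,\mu(t,x)+\xi)$, and define $\Sigma^\mu$ and $\bar\Sigma$ in the same way. Set
\begin{align*}
\cL^a=\partial_t+b(\cdot,a)^\top\nabla+\tfrac12\Sigma(\cdot,a):\nabla^2-\beta,\qquad
\bar\cG=\partial_t+\bar b^\top\nabla+\tfrac12\bar\Sigma:\nabla^2,
\end{align*}
and write $\cL^\mu$ for $\cL^{\mu(t,x)}$. Let $\bar X$ be the reflected diffusion with coefficients $(\bar b,\bar\Sigma^{1/2})$ started at $X_0$. Its occupation measure $m$ is given by $\int f\,\dd m=\E\int_0^Tf(t,\bar X_t)\dd t$. The next lemma is a standard averaging result; see \cite{JOZ25} for quantitative versions without reflection.

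\begin{lemma}\label{lem:average}
As $h\to0$, the exploratory state process converges in law to $\bar X$. The measure $m$ does not charge $[0,T]\times\partial Q$, and the law of $\bar X_t$ has full support in $Q$ for each $t>0$.
\end{lemma}

\begin{proof}
The state is the image of its unreflected part under the Skorokhod map, which is Lipschitz in the uniform norm (\citealp{DI91}). The coefficients are bounded, so the laws are tight. Moreover, $\int_0^t(b(s,X_s,a_s)-\bar b(s,X_s))\dd s\to0$ in $L^2$. Indeed, freezing $(s,X_s)$ at the grid points costs $o(1)$ and leaves a sum of martingale differences of size $O(h)$. The same holds for $\Sigma$. Every limit point therefore solves the equation of $\bar X$ in the weak sense. That equation has a unique solution, since its coefficients are Lipschitz in $x$.

The occupation time formula and ellipticity show that no coordinate spends positive time at $0$ or $1$. Hence $\bar X$ is in the interior with positive probability at some time before $t$. From there, the support theorem (\citealp{SV72}) allows it to follow a segment to any interior point.
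\end{proof}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(m)$, and define
\begin{align*}
B(\varphi,v):=-\langle\varphi,\cL^\mu v\rangle,\qquad
\Gamma_\cF:=\big(\langle\varphi_l,\varphi_{l'}\rangle\big)^{-1}\big(B(\varphi_l,\varphi_{l'})\big).
\end{align*}
Thus $-\Gamma_\cF$ is the matrix of $\cL^\mu$ followed by orthogonal projection onto $\cF$.

\begin{proposition}\label{prop:criterion}
If $\det\Gamma_\cF<0$, then $\cF$ is divergent. If all eigenvalues of $\Gamma_\cF$ have positive real part, then $\cF$ is convergent. The latter holds whenever $B(\varphi,\varphi)>0$ for all nonzero $\varphi\in\cF$.
\end{proposition}

\begin{proof}
We may take $r=0$ and $V_0=0$. Write $\theta=\bar\theta+h\eta$. Then $\Delta_k=h(V_\eta+q_\psi-Y_k)$, where $V_\eta$ and $q_\psi$ are evaluated at $(t_k,X_{t_k},a_k)$ and
\begin{align*}
Y_k=h^{-1}\big(e^{-\beta h}V_{\bar\theta}(t_{k+1},X_{t_{k+1}})-V_{\bar\theta}(t_k,X_{t_k})\big).
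\end{align*}
By It\^o's formula and the Neumann condition, the conditional mean of $Y_k$ given $(X_{t_k},a_k)$ is $\cL^{a_k}V_{\bar\theta}(t_k,X_{t_k})+o(1)$, uniformly. By Lemma \ref{lem:average}, the normal equations for $(\eta,\psi)$ converge to those for the regression of $\cL^{\mu+\xi}V_{\bar\theta}$ on the functions $\varphi_l$ and $u_le_j(\xi)$, with $(t,x)\sim m/T$ independent of $\xi$. These regressors are linearly independent.

Let $w(\xi)$ be the component of the constant $1$ orthogonal to all $e_j(\xi)$. Then $\E w=\E w^2>0$. For $\varphi\in\cF\subset\mathcal U$, the function $\varphi w$ lies in the span of the regressors. Testing against it and using Assumption \ref{ass:action} gives $\langle\varphi,V_\eta\rangle=\langle\varphi,\cL^\mu V_{\bar\theta}\rangle$ in the limit. Hence, for small $h$, the loss has a unique minimizer $(\theta,\psi)=Z\bar\theta$. If $S$ selects the $\theta$-component, then $SZ=I-h\Gamma_h$ with $\Gamma_h\to\Gamma_\cF$.

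The gradient steps multiply $(\theta,\psi)-Z\bar\theta$ by a matrix $R$. For admissible learning rates its eigenvalues lie in $(-1,1)$, and $R\to0$ as $f_{\mathrm{critic}}\to\infty$. Therefore
\begin{align*}
M=\begin{pmatrix}R&(I-R)Z\\ \tau SR&(1-\tau)I+\tau S(I-R)Z\end{pmatrix},\qquad
\det(I-M)=\det(I-R)\det(\tau h\Gamma_h).
\end{align*}
The second identity follows by adding the first block column of $I-M$, multiplied by $Z$, to the second. If $\det\Gamma_\cF<0$, then $\det(sI-M)$ is negative at $s=1$ and positive for large $s$, so $M$ has a real eigenvalue larger than one. If $R=0$, the nonzero eigenvalues of $M$ are those of $I-\tau h\Gamma_h$. This gives the second assertion by continuity in $R$. For the last assertion, take real parts in $B(\bar v,v)=\lambda\|v\|^2$ for a complex eigenvector $v$ with eigenvalue $\lambda$.
\end{proof}

When exploration changes only the drift, the argument of \cite{TV97} and \cite{Mou26} is unaffected by the corners.

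\begin{proposition}\label{prop:drift}
If $\Sigma^\mu=\bar\Sigma$ and $\sup|\bar\Sigma^{-1/2}(b^\mu-\bar b)|^2<2\beta$, then every feature space is convergent.
\end{proposition}

\begin{proof}
It\^o's formula for $\varphi^2$ gives
\begin{align*}
B(\varphi,\varphi)=\tfrac12\E\varphi(0,X_0)^2+\beta\|\varphi\|^2+\tfrac12\|\bar\Sigma^{1/2}\nabla\varphi\|^2-\langle\varphi,(b^\mu-\bar b)^\top\nabla\varphi\rangle .
\end{align*}
This is positive for $\varphi\ne0$ by Young's inequality.
\end{proof}

\section{Corner Instability on Hypercube}\label{sec:corner}

In this section, we show that Proposition \ref{prop:drift} has no counterpart for small changes of the covariance. We first introduce a complex coordinate. For a positive definite $2\times2$ matrix $\bar S$ with correlation $\rho$, put
\begin{align}\label{eq:z}
\vartheta=\arccos(-\rho),\qquad \alpha=2-\frac{\pi}{\vartheta},\qquad
z=\lambda_1y_1+\lambda_2y_2,\qquad \lambda=\Big(\frac{e^{\mathrm i\vartheta/2}}{\sqrt{\bar S_{11}}},\frac{e^{-\mathrm i\vartheta/2}}{\sqrt{\bar S_{22}}}\Big).
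\end{align}
The quadrant becomes the wedge $|\arg z|\le\vartheta/2$, and $\alpha\in(0,1)$ if $\rho>0$. For holomorphic $\Psi$ and real symmetric $S$,
\begin{align}\label{eq:hol}
S:\nabla^2\re\Psi(z)=\re\big((\lambda^\top S\lambda)\,\Psi''(z)\big).
\end{align}
The real-linear map $S\mapsto\lambda^\top S\lambda$ is onto $\mathbb C$ and vanishes at $\bar S$. Its kernel is therefore exactly $\R\bar S$, and $\bar S:\nabla^2$ is a multiple of the Laplacian in $z$.

\begin{assumption}[Corner Condition]\label{ass:corner}
There are $i\ne j$ and $(t_*,x_*)\in(0,T)\times Q$ with $x_{*,i},x_{*,j}\in\{0,1\}$ such that $(-1)^{x_{*,i}+x_{*,j}}\bar\Sigma_{ij}(t_*,x_*)>0$, and the principal $\{i,j\}$-blocks $S$ of $\Sigma^\mu(t_*,x_*)$ and $\bar S$ of $\bar\Sigma(t_*,x_*)$ are not proportional.
\end{assumption}

The size of $S-\bar S$ plays no role. For state-independent noise, the sign condition holds at some corner as soon as $\bar\Sigma_{ij}\ne0$. After relabelling and reflecting coordinates, we take $(i,j)=(1,2)$ and write $y=(x_1,x_2)$, with $y=0$ at $x_*$. The conditions are open, so we may also assume that the other coordinates of $x_*$ lie in $(0,1)$. We first show that the data concentrate at this corner.

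\begin{lemma}\label{lem:mass}
Let Assumption \ref{ass:corner} hold, and put $\gamma=2-\alpha/4$ with $\alpha$ as in \eqref{eq:z}. For every neighborhood $O$ of $(t_*,x_*)$, we have $\sup_{\eps>0}\eps^{-\gamma}m(O\cap\{|y|\le\eps\})=\infty$.
\end{lemma}

\begin{proof}
The function $H=\re z^\alpha$ of \cite{VW85} is positive for $y\ne0$, because $\alpha\vartheta<\pi$. It satisfies $\bar S:\nabla^2H=0$. It is Neumann away from $0$, because $\lambda_iz^{\alpha-1}$ has argument $\pm(2-\alpha)\vartheta/2=\pm\pi/2$ on $\{y_i=0\}$. Its gradient does not vanish, since $y^\top\nabla H=\alpha H$. Thus $U=H^{1/2}$ is Neumann, homogeneous of degree $\alpha/2$, and
\begin{align*}
\bar S:\nabla^2U=-\tfrac14H^{-3/2}\nabla H^\top\bar S\nabla H\le-c|y|^{\alpha/2-2}.
\end{align*}
After shrinking $O$, we have $\bar\cG U\le-1$ on $O\cap\{y\ne0\}$. Let $U_\eps=U\zeta(|y|/\eps)$, where $\zeta$ is smooth and increases from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. Then $U_\eps$ is Neumann in $O$, and $\bar\cG U_\eps\le-1+C\eps^{\alpha/2-2}\one_{\{|y|\le2\eps\}}$ there.

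The event $D_\eta=\{|\bar X_{t_*}-x_*|\le\eta\}$ has positive probability by Lemma \ref{lem:average}. Let $\tau_O$ be the first exit time of $(t,\bar X_t)$ from $O$ after $t_*$. It\^o's formula and $U_\eps\ge0$ give, for small $\eta$,
\begin{align*}
\E[\tau_O-t_*;D_\eta]\le C\eta^{\alpha/2}\,\mathbb P(D_\eta)+C\eps^{\alpha/2-2}m(O\cap\{|y|\le2\eps\}).
\end{align*}
If the lemma failed, the last term would be $O(\eps^{\alpha/4})$. Letting $\eps\to0$ would give $\E[\tau_O-t_*\,|\,D_\eta]\le C\eta^{\alpha/2}$. But the coefficients are bounded and the Skorokhod map is Lipschitz, so this conditional expectation stays bounded away from zero as $\eta\to0$.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:corner}
Let Assumption \ref{ass:corner} hold. For every law of $X_0$, the following statements are true.
\begin{itemize}
\item[(i)] There are uniformly bounded features $\varphi_k$ with $B(\varphi_k,\varphi_k)\to-\infty$.
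\item[(ii)] Let $\cF=\{0\}$, or let $\cF$ be any feature space with $\det\Gamma_\cF>0$. There is a feature $\varphi$ such that $\cF\oplus\R\varphi$ is divergent. It can be chosen as a one-hidden-layer $\tanh$ network with inputs $(t,\cos\pi x_1,\dots,\cos\pi x_n)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: rescaling the data.} Choose smooth cutoffs $0\le\chi_k\le1$ that equal one near $(t_*,x_*)$ and whose supports shrink to this point. We take them to be products of one-dimensional cutoffs, so that $\chi_k$ does not depend on $y_i$ near $\{y_i=0\}$. Put $C_k=1+\|\chi_k\|_{C^2}$ and $P_k(\eps)=\int\chi_k^2\one_{\{|y|\le\eps\}}\dd m$.

By Lemma \ref{lem:mass}, $\eps^{-\gamma}P_k(\eps)$ is unbounded as $\eps\to0$. Nearly maximizing it over $[\eps',\infty)$ for small $\eps'$, we find $\eps_k\le1$ such that
\begin{align*}
P_k(R\eps_k)\le2R^\gamma P_k(\eps_k)\quad\text{for all }R\ge1,\qquad
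\Lambda_k:=\eps_k^{-2}P_k(\eps_k)\ge kC_k^2 .
\end{align*}
Let $m_k$ be the image of $\chi_k^2m/P_k(\eps_k)$ under $(t,x)\mapsto y/\eps_k$. Along a subsequence, $m_k$ converges vaguely on $[0,\infty)^2$ to a measure $m_\infty$ with
\begin{align}\label{eq:growth}
m_\infty(|y|\le1)\ge1,\qquad m_\infty(|y|<R)\le2R^\gamma\quad(R\ge1).
\end{align}
For $G\in C_c^2([0,\infty)^2)$, write $G_k=G(y/\eps_k)$. The product rule gives
\begin{align}
\chi_k\cL^\mu(\chi_kG_k)&=\tfrac12\eps_k^{-2}\chi_k^2\,(S:\nabla^2G)(y/\eps_k)+E_k,\label{eq:blow1}\\
\bar\cG(\chi_k^2G_k)&=\tfrac12\eps_k^{-2}\chi_k^2\,(\bar S:\nabla^2G)(y/\eps_k)+\bar E_k,\label{eq:blow2}
\end{align}
where $E_k$ and $\bar E_k$ are $o(\Lambda_k)$ in $L^1(m)$. To see this, note that freezing the covariance costs $o(1)\Lambda_k$, by continuity. Terms with one derivative of $G_k$ are at most $CC_k\eps_k^{-1}\chi_k\one_{\{|y|\le R\eps_k\}}$ for some $R$, and cost $CC_k\Lambda_k^{1/2}$ by the Cauchy--Schwarz inequality. The remaining terms cost $CC_k^2$.

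\emph{Step 2: the limit is not invariant for the target.} If $G$ is Neumann, It\^o's formula shows that the left side of \eqref{eq:blow2} has zero $m$-integral. Hence
\begin{align}\label{eq:inv}
\int\bar S:\nabla^2G\,\dd m_\infty=0 .
\end{align}
Take $G=y_1^2e^{-y_1/\eta}\zeta(|y|)$, with $\zeta\ge0$ a smooth cutoff that is constant near $0$. As $\eta\to0$, the integrand converges boundedly to $2\bar S_{11}\zeta(|y|)\one_{\{y_1=0\}}$. So $m_\infty$ does not charge $\{y_1=0\}$, and likewise $\{y_2=0\}$. By \eqref{eq:inv} and Weyl's lemma, $m_\infty$ has a density $p=\re\Psi(z)$ with $\Psi$ holomorphic in the open wedge.

Suppose that $S:\nabla^2p=0$. Since $\lambda^\top S\lambda\ne0$, \eqref{eq:hol} forces $\Psi''$ to be constant. Then $p$ is a polynomial that is nonnegative on the quadrant and not identically zero. Its mass in $\{|y|<R\}$ is at least $cR^2$ for large $R$, which contradicts \eqref{eq:growth} because $\gamma<2$. Hence some $G\in C_c^\infty((0,\infty)^2)$ has $\int S:\nabla^2G\,\dd m_\infty>0$. After multiplying $G$ by a small positive constant, we also have
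\begin{align*}
I:=\tfrac12\int(1+G)\,S:\nabla^2G\,\dd m_\infty>0 .
\end{align*}
Set $\varphi_k=\chi_k(1+G_k)$. By \eqref{eq:blow1}, $-B(\varphi_k,\varphi_k)=O(C_k)+\Lambda_k(I+o(1))\to\infty$. This proves (i).

\emph{Step 3: enlarging a given space.} Let $(v_l)$ be a basis of $\cF$. The space $C_c^\infty((0,T)\times(0,1)^n)$ is dense in $L^2(m)$. It therefore contains a finite-dimensional subspace $\mathcal W$ that the map $w\mapsto(\langle w,\cL^\mu v_l\rangle)_l$ sends bijectively onto the image of all of $L^2(m)$. Choose $w_k\in\mathcal W$ with $B(\varphi_k+w_k,v_l)=0$ for all $l$. The sequence $(w_k)$ is bounded in $\mathcal W$, and for large $k$ the supports of $w_k$ and $\varphi_k$ are disjoint. So $\varphi=\varphi_k+w_k$ has $B(\varphi,\varphi)<0$ for large $k$. In particular $\varphi\notin\cF$. The matrix of $B$ on $\cF\oplus\R\varphi$ is block triangular with negative determinant, and this persists under small $C^2$ perturbations of $\varphi$.

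Finally, $\varphi$ does not depend on $x_i$ near $\{x_i\in\{0,1\}\}$. Hence $\varphi=\Phi(t,\cos\pi x_1,\dots,\cos\pi x_n)$ with $\Phi$ smooth. One-hidden-layer $\tanh$ networks are dense in $C^2$ on compact sets \citep[Theorem 4.1]{Pinkus99}. We approximate $\Phi$ by such a network and subtract its value at $t=T$, which gives another such network. Proposition \ref{prop:criterion} now yields (ii).
\end{proof}

\section{Sharp Bounds for Constant Noise}\label{sec:constant}

In this section, we measure the instability in the following setting.

\begin{assumption}[Stationary Constant Noise]\label{ass:const}
We have $b^\mu=\bar b=0$, and the matrices $\Sigma^\mu$ and $\bar\Sigma$ are constant. The law $\nu$ of $X_0$ is invariant for $\bar X$.
\end{assumption}

An invariant law exists by compactness. It is unique, because two copies of $\bar X$ with the same noise coalesce once the range of each driving coordinate exceeds one. From now on $\Sigma$ stands for $\Sigma^\mu$, $\cA=\frac12\Sigma:\nabla^2$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. For a nonzero Neumann function $f\in C^2(Q)$, define its \emph{growth rate} by
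\begin{align*}
\omega(f):=\nu(f\cA f)/\nu(f^2).
\end{align*}
The Bellman equation projected onto $\R f$ multiplies errors by $e^{(\omega(f)-\beta)t}$ over a time span $t$. For every feature $\varphi$,
\begin{align}\label{eq:Bomega}
B(\varphi,\varphi)=\tfrac12\|\varphi(0,\cdot)\|_\nu^2+\int_0^T\big(\beta\|\varphi(t,\cdot)\|_\nu^2-\nu(\varphi\cA\varphi)\big)\dd t .
\end{align}
Proposition \ref{prop:criterion} then gives two facts:
\begin{itemize}
\item[(a)] $\cF$ is convergent if $\omega(\varphi(t,\cdot))<\beta$ whenever $\varphi\in\cF$ and $\varphi(t,\cdot)\ne0$;
\item[(b)] the span of $(T-t)f(x)$ is divergent if $\omega(f)>\beta+3/(2T)$.
\end{itemize}
We also record that It\^o's formula for $f^2$ and stationarity give
\begin{align}\label{eq:energy}
\nu(f\,\bar\Sigma:\nabla^2f)=-\nu(\nabla f^\top\bar\Sigma\nabla f).
\end{align}

\subsection{A zero--infinity law}

Join $i$ and $j$ when $\bar\Sigma_{ij}\ne0$. The connected components of this graph split $\bar\Sigma$ into diagonal blocks.

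\begin{theorem}\label{thm:dichotomy}
Let Assumption \ref{ass:const} hold. If $\Sigma$ is obtained by multiplying each block of $\bar\Sigma$ by a positive constant, then $\sup_f\omega(f)=0$ and every feature space is convergent. In all other cases $\sup_f\omega(f)=\infty$, and some one-dimensional feature space is divergent.
\end{theorem}

\begin{proof}
In the first case the blocks of $\bar X$ are independent, so $\nu$ is a product over blocks. The target dynamics change only the speed of each block and thus preserve $\nu$. Then \eqref{eq:energy} holds for $\Sigma$, so $\omega\le0$, with equality for constants.

Otherwise there is a pair $i\ne j$ of one of two kinds. In the first kind, $\bar\Sigma_{ij}\ne0$ and the $\{i,j\}$-blocks are not proportional. Then Theorem \ref{thm:corner}(i) and \eqref{eq:Bomega} show that $\omega$ is unbounded above. In the second kind, $\bar\Sigma_{ij}=0\ne\Sigma_{ij}$. We may take $(i,j)=(1,2)$ and $\Sigma_{12}>0$, and $y=(x_1,x_2)$ is uniform under $\nu$. Let $f$ be a smooth function of $|y|$ that equals one near $0$ and vanishes for $|y|\ge1/2$. Integrating $f\cA f=\frac12\cA(f^2)-\frac12\nabla f^\top\Sigma\nabla f$ gives
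\begin{align*}
\nu(f\cA f)=\tfrac12\Sigma_{12}-\tfrac12\nu(\nabla f^\top\Sigma\nabla f).
\end{align*}
Logarithmic cutoffs make both $\|\nabla f\|_\nu$ and $\|f\|_\nu$ arbitrarily small, so $\omega$ is again unbounded above. Facts (a) and (b) finish the proof.
\end{proof}

\begin{remark}
The corners are essential. On a smooth bounded domain with a smooth positive sampling density $p$, the rate $\omega$ is bounded above for every positive definite $\Sigma$. Indeed, let $\mathbf n$ be the outer normal. Integration by parts leaves the negative energy, a first-order term and the boundary term $\frac14\int p\,(\Sigma\mathbf n)^\top\nabla(f^2)$. For Neumann $f$, only the tangential part of $\Sigma\mathbf n$ contributes. A second integration by parts, along the boundary, bounds this term by $C\int f^2$ over the boundary. The trace inequality absorbs it.
\end{remark}

\subsection{The growth rate for cosine polynomials}

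Let $n=2$. Fix a compact set $\mathcal K$ of positive definite matrices with nonzero off-diagonal entry, and let $\Sigma,\bar\Sigma\in\mathcal K$. In this subsection, constants depend only on $\mathcal K$, and $\asymp$ means equality up to such constants. Let $\rho$ be the correlation of $\bar\Sigma$, and put
\begin{align*}
\alpha=2-\frac{\pi}{\arccos(-|\rho|)}\in(0,1),\qquad \delta=\min_{\kappa\in\R}|\Sigma-\kappa\bar\Sigma|,\qquad
\omega_N=\max_{0\ne f\in\mathcal C_N}\omega(f).
\end{align*}
Here $|\cdot|$ is the Frobenius norm, and $\mathcal C_N$ is the span of $\cos(\pi k_1x_1)\cos(\pi k_2x_2)$ over $0\le k_1,k_2\le N$.

At a vertex $v$, the correlation in inward coordinates is $\pm\rho$. Let $\alpha_v$ be the corresponding exponent in \eqref{eq:z}. It equals $\alpha$ at two vertices and is negative at the other two. Let $d(x)$ be the distance from $x$ to the nearest vertex. The next lemma is a form of the description in \cite{HLS85}. We prove it in order to have uniform constants, using distribution functions as in \cite{Siegmund76}.

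\begin{lemma}\label{lem:density}
Under Assumption \ref{ass:const}, $\nu$ has a density $p$ that is smooth on $Q$ away from the vertices, with $p\asymp\prod_v|x-v|^{-\alpha_v}$ and $|\nabla p|\le Cp/d$. In the coordinate $z$ of \eqref{eq:z} at a vertex $v$, we have $p=c_v\re(z^{-\alpha_v})(1+O(|z|))$, where $c_v>0$ depends continuously on $\bar\Sigma$.
\end{lemma}

\begin{proof}
Let $H(x)=\nu([0,x_1]\times[0,x_2])$. Both marginals of $\nu$ are uniform, so $H$ is $1$-Lipschitz in each variable and $H=x_1x_2$ on $\partial Q$. For $w\in C_c^\infty((0,1)^2)$, the function $G(x)=\int_{x_1}^1\int_{x_2}^1w$ is Neumann. Stationarity and Fubini's theorem give
\begin{align*}
0=\nu(\bar\Sigma:\nabla^2G)=\int_Q(\bar\Sigma:\nabla^2w)\,H\,\dd x .
\end{align*}
Thus $H=\re\Phi(z)$ with $\Phi$ holomorphic, where $z$ is the coordinate at the origin. The boundary values are affine on each side, so $\Phi$ extends across the open sides by Schwarz reflection. We obtain $p=\partial_1\partial_2H=\re\Psi$ with $\Psi=\lambda_1\lambda_2\Phi''$.

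Near the origin, $H$ is positive inside the wedge and vanishes on both sides. Put $\gamma=\pi/\vartheta>1$. Reflection in the variable $z^\gamma$ gives $H=\re\sum_{k\ge1}a_kz^{k\gamma}$, and $a_1>0$ by Hopf's lemma. Hence $\Psi=c_0z^{\gamma-2}(1+O(|z|^\gamma))$ with $c_0>0$, and $\Psi'=O(|z|^{\gamma-3})$. In the wedge, $|\arg z^{\gamma-2}|\le|\pi/2-\vartheta|<\pi/2$, so $\re z^{\gamma-2}\asymp|z|^{\gamma-2}$. This proves the assertions near the origin. Reflecting coordinates gives them near the other vertices.

It remains to see that $p$ is positive elsewhere. In the interior this is the minimum principle. Along an open side, the second tangential derivative of $H$ vanishes, which means $\re(e^{\pm\mathrm i\vartheta}\Psi)=0$. So $\Psi$ is a constant multiple of $p$ along that side. If $p$ vanished at a point of the side, its tangential derivative would vanish there too. Then $\Psi'=0$ and $\nabla p=0$ at that point, contrary to Hopf's lemma.

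Finally, $H$ depends continuously on $\bar\Sigma$ in the uniform norm, by the Arzel\`a--Ascoli theorem and uniqueness for the Dirichlet problem. Interior estimates for the reflected harmonic functions make $a_1$, and $p$ away from the vertices, continuous in $\bar\Sigma$. They also make the remainders locally uniform. The constants are therefore uniform on $\mathcal K$.
\end{proof}

We need two weighted inequalities. The first follows the method of \cite{MT00} for doubling weights.

\begin{lemma}\label{lem:weighted}
Let Assumption \ref{ass:const} hold, $N\ge4$, $f\in\mathcal C_N$ and $\varrho=\min\{N,1/d\}$. For $1/N\le\ell\le1/4$,
\begin{align}
\|\one_{\{d\le2/N\}}\nabla^2f\|_\nu&\le CN\|\nabla f\|_\nu,\label{eq:bern}\\
\|\varrho f\|_\nu^2&\le C(N\ell)^\alpha\big(\|\nabla f\|_\nu^2+\ell^{-2}\|f\|_\nu^2\big).\label{eq:hardy}
\end{align}
\end{lemma}

\begin{proof}
Extend $p$ evenly to the torus $\R^2/2\mathbb Z^2$, and use the torus distance. Let $u=\partial_if$, so that $u^2$ is even in each variable. The weight $p_N=\prod_v(|x-v|+1/N)^{-\alpha_v}$ satisfies $p_N(x)\le(1+N|x-x'|)^kp_N(x')$ with $k=\sum_v|\alpha_v|$. A smooth frequency cutoff gives $u=u*K_N$, where $|K_N|+N^{-1}|\nabla K_N|\le CN^2(1+N|x|)^{-k-3}$. By the Cauchy--Schwarz inequality,
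\begin{align}\label{eq:pointwise}
\big(u^2+N^{-2}|\nabla u|^2\big)p_N\le CN^2\int u^2p_N\qquad\text{at every point}.
\end{align}
For a small constant $\eta$, the set $\{d\le\eta/N\}$ thus carries at most half of $\int u^2p_N$. Outside this set $p_N\le Cp$, so $\int u^2p_N\le C\int u^2p$. Multiply \eqref{eq:pointwise} by $p/p_N$ and use $\int_{\{d\le2/N\}}p/p_N\le CN^{-2}$. This gives \eqref{eq:bern}.

For \eqref{eq:hardy}, note that $\varrho\le2/\ell$ on $\{d\ge\ell/2\}$. Near a vertex $v$, consider a ray with arclength $s$. Let $u(s)$ be $f$ times a cutoff that equals one for $s\le\ell/2$ and zero for $s\ge\ell$. Put $\mathcal E=\int u'(s)^2s^{1-\alpha_v}\dd s$. If $\alpha_v<0$, Hardy's inequality gives $\int u^2s^{-1-\alpha_v}\dd s\le4\alpha_v^{-2}\mathcal E$. If $\alpha_v=\alpha$, the Cauchy--Schwarz inequality gives $u^2\le\alpha^{-1}\ell^\alpha\mathcal E$, while $\int_0^\infty\min\{N,1/s\}^2s^{1-\alpha}\dd s\le CN^\alpha$. In both cases $\int u^2\varrho^2s^{1-\alpha_v}\dd s\le C(N\ell)^\alpha\mathcal E$. Now integrate over the rays, using $u'^2\le2|\nabla f|^2+C\ell^{-2}f^2$ and Lemma \ref{lem:density}.
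\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass:const} hold with $n=2$ and $\Sigma,\bar\Sigma\in\mathcal K$. There are $N_0,\delta_0>0$ such that, for $N\ge N_0$ and $\delta\le\delta_0$,
\begin{align*}
\omega_N\asymp N^\alpha\delta^2+N^2\delta^{4/\alpha}.
\end{align*}
\end{theorem}

\begin{proof}
Write $\Sigma=\kappa\bar\Sigma+E$ with $E:\bar\Sigma=0$. Then $|E|=\delta$ and $\kappa\asymp1$. By \eqref{eq:energy},
\begin{align}\label{eq:split}
2\nu(f\cA f)=-\kappa\,\nu(\nabla f^\top\bar\Sigma\nabla f)+\nu(f\,E:\nabla^2f).
\end{align}
The case $\delta=0$ is immediate, so let $\delta>0$. Put $\Theta=N^\alpha\delta^2$. We must show that $\omega_N\asymp\Theta+\Theta^{2/\alpha}$.

\emph{Upper bound.} Let $\chi_0$ be an $N$-Lipschitz cutoff that equals one on $\{d\le1/N\}$ and zero on $\{d\ge2/N\}$. With $d_i=x_i(1-x_i)$, set
\begin{align*}
\chi_1=(1-\chi_0)\frac{d_2}{d_1+d_2},\qquad \chi_2=(1-\chi_0)\frac{d_1}{d_1+d_2}.
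\end{align*}
Then $\chi_0+\chi_1+\chi_2=1$, and $|\nabla(\chi_ip)|\le C\varrho p$ for $i=1,2$. Insert this partition in the last term of \eqref{eq:split}. The part with $\chi_0$ is at most $C\delta\|\varrho f\|_\nu\|\nabla f\|_\nu$, by \eqref{eq:bern}.

In the other parts we integrate by parts once, and no boundary term appears. For $\partial_i^2f$, this is the Neumann condition. For $\chi_1\partial_1\partial_2f$, we integrate in $x_2$ and use that $\chi_1=0$ when $x_2\in\{0,1\}$. For $\chi_2\partial_1\partial_2f$, we integrate in $x_1$. Altogether,
\begin{align*}
|\nu(f\,E:\nabla^2f)|\le C\delta\big(\|\nabla f\|_\nu^2+\|\varrho f\|_\nu\|\nabla f\|_\nu\big).
\end{align*}
For small $\delta_0$, Young's inequality and \eqref{eq:hardy} yield
\begin{align*}
\nu(f\cA f)\le-c\|\nabla f\|_\nu^2+C\Theta\ell^\alpha\big(\|\nabla f\|_\nu^2+\ell^{-2}\|f\|_\nu^2\big).
\end{align*}
Take $\ell=\min\{1/4,c_1\Theta^{-1/\alpha}\}$, with $c_1$ so small that $C\Theta\ell^\alpha\le c$. We have $\ell\ge1/N$ if $\delta_0$ is small. Then $\omega(f)\le C\Theta\ell^{\alpha-2}\le C'(\Theta+\Theta^{2/\alpha})$.

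\emph{Lower bound.} Reflecting a coordinate if necessary, we assume $\rho>0$. Let $p_0=c_0\re z^{-\alpha}$ be the leading term of $p$ at the origin. Let $\mathcal B$ be the space of real Schwartz functions on $\R^2$ that are even in each variable and have compactly supported Fourier transform. It is dense in the space of Schwartz functions even in each variable. Put $\hat E=E/\delta$. By \eqref{eq:hol}, $\hat E:\nabla^2p_0\not\equiv0$. Testing against a bump in the open quadrant, extending it evenly and approximating, we find $G\in\mathcal B$ with
\begin{align}\label{eq:G}
\int_{(0,\infty)^2}(\hat E:\nabla^2G)\,p_0\,\dd y>1 .
\end{align}
The pairs $(\bar\Sigma,\hat E)$ range over a compact set, so finitely many functions $G$ suffice. Fix also $F\in\mathcal B$ with $F(0)=1$.

For $0<\eps\le1$, let $G^\eps(x)=\sum_{j\in\mathbb Z^2}G((x+2j)/\eps)$, and define $F^\eps$ likewise. By Poisson summation, these are cosine polynomials of degree at most $R/\eps$ for a constant $R$. On $Q$, their derivatives of order $l\le2$ are bounded by $C\eps^{-l}(1+|x|/\eps)^{-5}$. Lemma \ref{lem:density} gives $\nu((1+|x|/\eps)^{-5})\le C\eps^{2-\alpha}$. Take $\eps=R/N$ and
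\begin{align*}
f=F^\ell+\eta G^\eps\in\mathcal C_N,\qquad \eps\le\ell\le1,\quad 0<\eta\le1 .
\end{align*}
Substitute $x=\eps y$ in $\eps^\alpha\nu(F^\ell\,\hat E:\nabla^2G^\eps)$. As $\ell\to0$ and $\eps/\ell\to0$, the result converges to the integral in \eqref{eq:G}. The convergence is uniform in $(\bar\Sigma,\hat E)$, by Lemma \ref{lem:density} and the decay bounds. So there is $\ell_0>0$ such that
\begin{align*}
\nu(F^\ell\,E:\nabla^2G^\eps)\ge\tfrac12\delta\eps^{-\alpha}\qquad\text{if }\ell\le\ell_0\text{ and }\eps/\ell\le\ell_0 .
\end{align*}
The decay bounds show that all the other terms in \eqref{eq:split} are at most $C\ell^{-\alpha}+C\eta^2\eps^{-\alpha}$ in absolute value. Taking $\eta$ to be a small multiple of $\delta$, we obtain
\begin{align}\label{eq:lower}
\nu(f\cA f)\ge c_2\delta^2\eps^{-\alpha}-C_2\ell^{-\alpha},\qquad \nu(f^2)\le C\ell^{2-\alpha}.
\end{align}
The same computation applies for $N\ge N_0$ with the constant $1$ in place of $F^\ell$. The term $C_2\ell^{-\alpha}$ is then absent and $\nu(f^2)\le C$, so $\omega_N\ge c\Theta$.

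Next, define $\ell$ by $c_2\delta^2\eps^{-\alpha}=2C_2\ell^{-\alpha}$. Then $\ell\asymp\Theta^{-1/\alpha}$, and $\eps/\ell\le\ell_0$ if $\delta_0$ is small. If $\ell\le\ell_0$, then \eqref{eq:lower} gives $\omega_N\ge c\ell^{-2}\asymp\Theta^{2/\alpha}$. If $\ell>\ell_0$, then $\Theta\le C$ and $\Theta^{2/\alpha}\le C'\Theta$, so the first bound suffices.
\end{proof}

Thus the worst-case growth rate is of order one exactly when $\delta$ is of order $N^{-\alpha/2}$. The extremal feature has two scales. A small ripple at the resolution limit, next to the corner, feeds a much wider bump that covers it.

\subsection{Structured features under uniform data}

The preceding theorems concern the worst features. We now ask which restrictions on the features remove the instability. Let $n$ be arbitrary and $\bar\Sigma$ diagonal, so that $\nu$ is uniform. By Theorem \ref{thm:dichotomy}, the Neumann condition suffices only if $\Sigma$ is diagonal too. Consider spaces $\cF=\mathcal T\otimes\cH$, where $\mathcal T$ consists of $C^2$ functions of time that vanish at $T$, and $\cH$ consists of $C^2$ Neumann functions of $x$. Both are finite-dimensional.

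\begin{theorem}\label{thm:structure}
Let Assumption \ref{ass:const} hold with $\bar\Sigma$ diagonal.
\begin{itemize}
\item[(i)] If $\cH$ is spanned by any finite set of products $\prod_i\cos(\pi k_ix_i)$ with integer $k_i\ge0$, then $\cF$ is convergent for every $\Sigma$.
\item[(ii)] If $2\diag\Sigma-\Sigma$ is positive semidefinite, then $\cF$ is convergent whenever $\cH=\cH_1\otimes\dots\otimes\cH_n$ with one-variable Neumann spaces $\cH_i$. Otherwise, $\omega$ is unbounded above on products of one-variable cosine polynomials, and one such product gives a divergent space.
\end{itemize}
\end{theorem}

\begin{proof}
Inner products in this proof are those of Lebesgue measure. Let $\Pi$ be the projection onto $\cH$. The eigenvalues of $\Gamma_\cF$ have the form $\beta+\lambda'-\lambda$. Here $\lambda$ is an eigenvalue of $\Pi\cA$ on $\cH$, and $\lambda'$ is one of $-\partial_t$ projected onto $\mathcal T$. We have $\re\lambda'\ge0$, because $-\int_0^Tgg'=g(0)^2/2$ for $g\in\mathcal T$. For convergence it is therefore enough to show $\re\lambda\le0$.

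(i) Let $\Pi\cA f=\lambda f$ with $f\ne0$ complex. Among the frequencies $k$ present in $f$, choose one whose support $I=\{i:k_i\ne0\}$ is maximal. If $I$ is empty, then $f$ is constant and $\lambda=0$. Otherwise put $\partial_I=\prod_{i\in I}\partial_i$ and $w=\partial_If$. By maximality, $w$ is a nonzero combination of products of sines in the variables of $I$ alone. Also $\tilde w=(-1)^{|I|}\partial_Iw$ lies in the complexification of $\cH$. Integration by parts gives $\langle g,\tilde w\rangle=\langle\partial_Ig,w\rangle$ for all smooth $g$. Hence
\begin{align*}
\lambda\|w\|^2=\lambda\langle f,\tilde w\rangle=\langle\cA f,\tilde w\rangle=\langle\cA w,w\rangle=-\tfrac12\int_Q\nabla\bar w^\top\Sigma\nabla w\le0 .
\end{align*}

(ii) Define operators on $\cH_i$ by $\langle\Lambda_if,g\rangle=\langle f',g'\rangle$ and $\langle D_if,g\rangle=\langle f',g\rangle$. Then $\|D_if\|^2\le\langle\Lambda_if,f\rangle$, and
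\begin{align}\label{eq:tensor}
\Pi\cA=-\tfrac12\sum_i\Sigma_{ii}\Lambda_i+\tfrac12\sum_{i\ne j}\Sigma_{ij}D_iD_j .
\end{align}
Let $Y$ be a Brownian motion with covariance $\Sigma$. Solve $\dd u_i=-\frac12\Sigma_{ii}\Lambda_iu_i\,\dd t+D_iu_i\,\dd Y^i$ in $\cH_i$, with $u_i(0)=f_i\ne0$. The solutions never vanish. By It\^o's formula and \eqref{eq:tensor}, $\E\bigotimes_iu_i(t)=e^{t\Pi\cA}\bigotimes_if_i$. With $c_i=\langle D_iu_i,u_i\rangle/\|u_i\|^2$, we also have
\begin{align*}
\frac{\dd\|u_i\|}{\|u_i\|}=c_i\,\dd Y^i+\frac{\Sigma_{ii}}2\Big(\frac{\|D_iu_i\|^2-\langle\Lambda_iu_i,u_i\rangle}{\|u_i\|^2}-c_i^2\Big)\dd t .
\end{align*}
The relative drift of $\prod_i\|u_i\|$ is thus at most $\frac12c^\top(\Sigma-2\diag\Sigma)c$. Under the matrix condition, this product is a supermartingale. So $e^{t\Pi\cA}$ is bounded in $t\ge0$ on product vectors, which span $\cH$, and $\re\lambda\le0$.

Conversely, suppose that $c^\top(\Sigma-2\diag\Sigma)c>0$ for some $c\in\R^n$. Cosine polynomials are dense in $H^1(0,1)$, so we can let $f_i$ approach $e^{c_ix_i}$ in that space. By \eqref{eq:tensor}, $\omega(\prod_if_i)$ approaches $\frac12c^\top(\Sigma-2\diag\Sigma)c$. Scaling $c$ makes this arbitrarily large, and fact (b) applies.
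\end{proof}

The condition in (ii) says that the largest eigenvalue of the correlation matrix of $\Sigma$ is at most two. It always holds for $n=2$. For equal correlations $\rho>0$, it reads $(n-1)\rho\le1$, which parallels the moment-dependent parabolicity condition of \cite{BV12}. We do not know whether (i) remains true for correlated $\bar\Sigma$.

\section{Application to Reservoir Control}\label{sec:application}

In this section, we apply the results to two reservoirs with correlated inflows, where operating the gate adds noise to the upstream level. Let $a_t\in[-1,1]$ and
\begin{align*}
\dd X_t^1&=-a_t\,\dd t+\dd W_t^1+a_t\,\dd W_t^0+\dd K_t^{-,1}-\dd K_t^{+,1},\\
\dd X_t^2&=a_t\,\dd t+\dd W_t^2+\dd K_t^{-,2}-\dd K_t^{+,2}.
\end{align*}
The Brownian motions $W^1$ and $W^2$ have correlation $\rho_0$ with $0<|\rho_0|<1$, and $W^0$ is independent of them. The target policy is $\mu\equiv0$. As in Algorithm 1 of \cite{BHL26}, $\xi$ is an $\mathcal N(0,\sexp^2)$ variable projected onto $[-1,1]$. The action features are $e_1(\xi)=\xi$ and $e_2(\xi)=\xi^2$. Put $\alpha_0=2-\pi/\arccos(-|\rho_0|)$.

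\begin{corollary}\label{cor:reservoir}
For every $\sexp>0$ and every initial law, some one-dimensional feature space is divergent. If $X_0\sim\nu$, there are $c,C,\sigma_0>0$, depending only on $(\rho_0,\beta,T)$, such that the following holds for $\sexp\le\sigma_0$.
\begin{itemize}
\item[(i)] If $N\le c\,\sexp^{-4/\alpha_0}$, every feature space whose elements lie in $\mathcal C_N$ at each time is convergent.
\item[(ii)] If $N\ge C\sexp^{-4/\alpha_0}$, the span of $(T-t)f(x)$ is divergent for some $f\in\mathcal C_N$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $b^\mu=\bar b=0$ and $\bar\Sigma=\Sigma^\mu+\diag(s,0)$, where $s=\E\xi^2>0$. Assumption \ref{ass:corner} holds at two of the four vertices, so the first assertion follows from Theorem \ref{thm:corner}.

For small $\sexp$, we have $\delta\asymp s\asymp\sexp^2$ and $|\alpha-\alpha_0|\le Cs$. Since $s\log(1/s)$ is bounded, $\delta^{-2/\alpha}\asymp\sexp^{-4/\alpha_0}$. By Theorem \ref{thm:rate}, $\omega_N<\beta$ when $N\delta^{2/\alpha}$ is small, and $\omega_N>\beta+3/(2T)$ when it is large. For $N<N_0$ we use $\omega_N\le\omega_{N_0}$ and decrease $\sigma_0$. Facts (a) and (b) complete the proof.
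\end{proof}

For $\rho_0=1/2$, we have $\alpha_0=1/2$ and the critical degree is of order $\sexp^{-8}$. The exponent $4/\alpha_0$ decreases to $4$ as $|\rho_0|\to1$. Each ingredient of the example is needed. Without the gate noise, Proposition \ref{prop:drift} makes every feature space convergent. With $\rho_0=0$ and stationary data, Theorem \ref{thm:dichotomy} does the same.

In this model, Theorem 5.1 of \cite{BHL26} bounds the mean-square distance between the exploratory and target trajectories by $C(h+\sexp^2)$, with no reference to the critic. Corollary \ref{cor:reservoir} shows that a stability guarantee for the critic cannot have this form. It must restrict the structure of the features, or tie the exploration scale to their resolution. If only the degree $N$ is restricted, then $\sexp\le cN^{-\alpha_0/4}$ is the right condition, up to the value of $c$.

\end{document}
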